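# Top-K Error Feedback Is Half-Order Momentum: Exact Dynamics and Speedup over Full-Precision SGD in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-K sparsification with error feedback is a standard way to reduce communication in distributed training. Its theory treats the unsent error as a delay of order $1/\delta$, where $\delta$ is the fraction of coordinates sent, and therefore asks for a learning rate of order $\delta/L$. However, the method is used with the full-precision learning rate, and its step-ahead variant has been reported to train faster than full precision. We address both observations by computing the exact high-dimensional limit of the two methods, for low-dimensional and possibly non-convex objectives with ambient Gaussian gradient noise. In this limit Top-K acts on the gradient as a linear filter. For small $\delta$, the filter is the half-order sum $\sqrt{2\delta}\,(1-z)^{-1/2}$, cut off at lags of order $1/\delta$. It follows that error feedback is stable at learning rate $1/L$, and that its non-convex slowdown is $O(\delta^{-2/5})$ instead of $1/\delta$. On quadratics we find the exact stationary losses. We also show that **step-ahead error feedback with Top-K can need quadratically fewer iterations than full-precision SGD with the best constant learning rate**.

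## 1 Introduction

In data-parallel training, each worker computes a stochastic gradient and the server averages the results. To save bandwidth, a worker can send only the largest coordinates of its update and keep the rest in a local error buffer (Seide et al. 2014; Stich, Cordonnier, and Jaggi 2018; Alistarh et al. 2018). This is error feedback (EF) with Top-K sparsification.

The standard analysis uses one property of the compressor, $\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$. It requires a learning rate $O(\delta/L)$ and gives a deterministic term of order $1/(\delta T)$ after $T$ iterations (Stich and Karimireddy 2020). This dependence on $\delta$ is tight for worst-case contractive compressors (Berg Thomsen, Taylor, and Dieuleveut 2026). Such an analysis cannot distinguish Top-K from random sparsification (Rand-K), and it never predicts a benefit from compression.

Xu, Huo, and Huang (2021) studied the "gradient mismatch" of EF and regarded it as a staleness of one iteration. Their step-ahead error feedback (SAEF) evaluates the gradient at the model minus the local error. In their experiments, Top-1% compression works at the uncompressed learning rate, and SAEF trains faster than full precision. Their bounds do not explain these findings.

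In this paper, we determine what the mismatch actually is when each coordinate of the gradient is dominated by noise. Our main contributions are as follows.

- We prove that EF and SAEF converge, as the dimension grows, to a closed low-dimensional recursion in which the compressor is a linear filter (Theorem 1).
- We compute this filter for Top-K. The mean staleness is asymptotically $1/(6\delta)$, but the weights follow a power law and form a half-order momentum (Theorem 2).
- We prove a non-convex bound for EF at learning rate $1/L$ with slowdown $\delta^{-2/5}$ (Theorem 3). For Rand-K the slowdown is of order at least $1/\delta$ at every learning rate. With many workers, the Top-K bound extends to all smooth objectives (Corollary 1).
- We find the stationary losses of EF and SAEF on quadratics, with exact constants (Theorem 4). We deduce a polynomial speedup in iterations over tuned constant-step SGD (Corollary 2).

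## 2 Local Error Feedback

There are $K$ workers that minimize $F:\mathbb R^d\to\mathbb R$. A bar denotes an average over workers. We fix $\delta\in(0,1)$. Top-K keeps the $\lceil\delta d\rceil$ coordinates of largest magnitude. Rand-K keeps each coordinate independently with probability $\delta$.

> **Algorithm 1: Distributed SGD with Error Feedback.** For $t=0,1,\dots$:
>
> 1. Worker $k$ draws a stochastic gradient $g_t^{(k)}$ at $x_t-\alpha e_t^{(k)}$.
> 2. It sets $v_t^{(k)}=e_t^{(k)}+\eta g_t^{(k)}$, sends $\mathcal C(v_t^{(k)})$, and keeps $e_{t+1}^{(k)}=v_t^{(k)}-\mathcal C(v_t^{(k)})$.
> 3. The model becomes $x_{t+1}=x_t-\frac1K\sum_k\mathcal C(v_t^{(k)})$.

EF is the case $\alpha=0$ and SAEF is the case $\alpha=1$. These are the methods of Xu, Huo, and Huang (2021) with single-way compression, no momentum and no error averaging.

**Gradient Mismatch.** The auxiliary variable $\tilde x_t=x_t-\bar e_t$ satisfies $\tilde x_{t+1}=\tilde x_t-\eta\bar g_t$. Existing proofs bound the norm of the error and charge it as a bias in $\bar g_t$. We instead track the part of the error that the objective can see.

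## 3 Characterizing Gradient Mismatch

**Assumption 1** (Low-dimensional objective). $F(x)=\phi(U^\top x)$, where $\phi=\frac1K\sum_k\phi_k$ is defined on $\mathbb R^r$. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, and its rows satisfy $\max_i\|u_i\|\to0$ as $d\to\infty$. The initial point is $x_0=Ub_0$.

**Assumption 2** (Gradient noise). At a point $y$, worker $k$ receives
$$g=U\,G_k(U^\top y;\zeta)+s\,\xi ,$$
where $s>0$, and $\xi\sim\mathcal N(0,I_d)$ and $\zeta$ are fresh independent samples. The map $G_k$ is continuous in its first argument and $\mathbb E G_k(b;\zeta)=\nabla\phi_k(b)$. Moreover, $\|G_k(b;\zeta)\|\le A\|b\|+B(\zeta)$ for a constant $A$ and some $B$ with $\mathbb EB^2<\infty$.

Only $U$ changes with $d$. The functions $\phi_k$ may be non-convex and may differ across workers. We call $s\xi$ the *ambient* noise and the noise in $G_k$ the *aligned* noise. The ambient level $s$ may be arbitrarily small, but its total variance $ds^2$ grows with $d$.

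### 3.1 The High-Dimensional Limit

We first describe one coordinate of a buffer that receives only noise. Let $Z_t$ be i.i.d. standard normal, and define
$$V_t=Y_t+Z_t,\qquad X_t=V_t\mathbf 1\{|V_t|>\theta_t\},\qquad Y_{t+1}=V_t-X_t, \tag{1}$$
where $\theta_t$ is chosen so that $\mathbb P(|V_t|>\theta_t)=\delta$. Here $X_t$ is the message and $Y_t$ is the error. For Rand-K, the indicator is replaced by an independent coin of bias $\delta$. For $0\le j\le t$, put
$$w_{t,j}=\mathbb E[X_tZ_{t-j}],\qquad R_{t,j}=\mathbb E[Y_{t+1}Z_{t-j}].$$

**Lemma 1.** For Top-K with $Y_0=0$, the thresholds increase to a finite limit $\theta$, and $Y_t$ converges in law to a symmetric stationary law $\pi$. The coefficients $w_{t,j}$ and $R_{t,j}$ converge to their stationary values $w_j$ and $R_j$. They are bounded by a geometric sequence in $j$, uniformly in $t$. For any symmetric start and either compressor, the $X_t$ are uncorrelated and $\mathbb EX_t^2=1+\mathbb EY_t^2-\mathbb EY_{t+1}^2$.

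We consider two initializations. The *cold start* is $e_0^{(k)}=0$, with $Y_0=0$. The *warm start*, used only for Top-K, has equilibrated buffers: $Y_0\sim\pi$, and the entries of $e_0^{(k)}$ are independent copies of $\eta sY_0$.

Let $(\mathbf Z_t^{(k)},\mathbf X_t^{(k)},\mathbf Y_t^{(k)})$ be centered Gaussian processes, with each entry in $\mathbb R^r$. They are independent across workers and coordinates, and each coordinate has the covariance of $(Z_t,X_t,Y_t)$.

**Theorem 1.** Under Assumptions 1 and 2, fix $T$ and let $d\to\infty$. Then $(U^\top x_t,U^\top e_t^{(k)})_{t\le T,\,k\le K}$ converges in law to the process $(b_t,a_t^{(k)})$ given by $a_0^{(k)}=\eta s\mathbf Y_0^{(k)}$ and
$$
\begin{aligned}
h_t^{(k)}&=G_k\big(b_t-\alpha a_t^{(k)};\zeta_t^{(k)}\big),\\
a_{t+1}^{(k)}&=\eta\sum_{j=0}^tR_{t,j}h_{t-j}^{(k)}+\eta s\mathbf Y_{t+1}^{(k)},\\
b_{t+1}&=b_t-\eta\sum_{j=0}^tw_{t,j}\bar h_{t-j}-\eta s\bar{\mathbf X}_t .
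\end{aligned}\tag{2}
$$
Expectations of continuous functions of at most quadratic growth also converge.

With a warm start, the $\bar{\mathbf X}_t$ are i.i.d. $\mathcal N(0,I_r/K)$. The ambient noise therefore enters the model as it does in uncompressed SGD, while the signal and the aligned noise pass through the filter $w$. For EF only the average $\bar h$ matters, so differences between the $\phi_k$ cause no bias.

### 3.2 The Staleness Filter

For Rand-K, $w_{t,j}=\delta(1-\delta)^j$, so EF becomes heavy-ball momentum with constant $1-\delta$. For Top-K, define
$$W(z)=\sum_{j\ge0}w_jz^j,\qquad \beta_j=\binom{2j}{j}4^{-j},\qquad \Psi(v)=\frac{\tanh\sqrt{v/2}}{\sqrt{v/2}} .$$

**Theorem 2.** For Top-K, the weights $w_j$ are nonnegative and nonincreasing, and they sum to one. As $\delta\to0$:

(a) $\sum_j jw_j=\mathbb E_\pi Y^2=(1+o(1))/(6\delta)$;

(b) $w_j=(1+o(1))\sqrt{2\delta}\,\beta_j+O(\delta)$, uniformly in $j$;

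(c) $W(z)=(1+o(1))\,\Psi\big((1-z)/\delta\big)$, uniformly on $|z|\le1$.

**Relationship with Staleness.** A pure delay of $1/(6\delta)$ would force $\eta L=O(\delta)$. Top-K has that mean delay, but it gives the newest gradient a weight of about $\sqrt{2\delta}$, compared with $\delta$ for Rand-K. For $1\ll j\ll1/\delta$, the weights are about $\sqrt{2\delta/(\pi j)}$. Since $\sum_j\beta_jz^j=(1-z)^{-1/2}$, applying the filter $\beta$ twice gives an ordinary running sum. This is why we call it half-order momentum.

Please see Appendices A to C for the proofs.

## 4 Theoretical Analysis

The compressor is Top-K unless stated otherwise. The constants $C$, $c$ and $\delta_0$ are positive and absolute.

### 4.1 EF-SGD on Non-Convex Objectives

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $\phi$ is $L$-smooth, $\phi(b_0)-\inf\phi\le\Delta$, and $\mathbb E\|G_k(b;\zeta)-\nabla\phi_k(b)\|^2\le\sigma^2$. Run EF from a warm start with $\eta=1/L$ and $\delta\le\delta_0$. Then for every $T$,
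$$\lim_{d\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le C\left[\delta^{-2/5}\Big(\frac{L\Delta}{T}+\frac{rs^2}{K}\Big)+\delta^{1/5}\frac{\sigma^2}{K}\right].$$

At the same learning rate, the usual bound for full-precision SGD is $O(L\Delta/T+(rs^2+\sigma^2)/K)$. Compression thus lowers the floor caused by aligned noise. The price is a factor $\delta^{-2/5}$ in the other terms, and Rand-K cannot match this.

**Proposition 1.** Let $r=1$, $\phi_k(b)=Lb^2/2$, $G_k=Lb+\zeta$ and $\Delta=\phi(b_0)$. For the limit (2) of EF, put $S=\sum_{t\ge0}(\mathbb E\phi'(b_t))^2$. With Rand-K, $S\ge(1-\delta)L\Delta/\delta$ for every $\eta>0$. With Top-K, a warm start and $\eta=1/L$, we have $S=\Theta(L\Delta\,\delta^{-1/3})$ as $\delta\to0$.

**Is the low dimension needed?** The averaging over coordinates can be replaced by averaging over workers. Splitting a fixed total batch among $K$ workers multiplies the variance at each worker by $K$.

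**Corollary 1.** For every $\delta\le\delta_0$ and $T$, there is $d_0$ with the following property. Let $d\ge d_0$, and let $F$ be any $L$-smooth function on $\mathbb R^d$ with $F(x_0)-\inf F\le\Delta$. Suppose each worker receives $\nabla F(x)+\sqrt K s\xi$. Run EF with $\eta=1/L$ from the warm start for noise level $\sqrt Ks$. Then
$$\lim_{K\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le C\delta^{-2/5}\Big(\frac{L\Delta}{T}+ds^2\Big).$$

Here $ds^2$ is the variance of the averaged gradient. Please see Appendices D and E for the proofs.

### 4.2 SAEF-SGD versus Full Precision

Now let $\phi_k(b)=\frac12b^\top Hb$ and $G_k=Hb+\zeta$, with $\mathbb E\zeta=0$. The recursion (2) decouples along the eigenvectors of $H$, and the losses add. It is therefore enough to state the next result for $r=1$.

**Theorem 4.** Let $H=\lambda$ and $\operatorname{Var}\zeta=\sigma^2$, and fix $\ell=\eta\lambda\in(0,2)$. For small $\delta$, the stationary loss $\mathcal L=\lim_{t\to\infty}\lim_{d\to\infty}\mathbb EF(x_t)$ exists and is the same for both starts. As $\delta\to0$,
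$$
\begin{aligned}
\mathcal L_{\rm EF}&=(1+o(1))\,\frac{\eta}{K}\cdot\frac{2}{3\sqrt3}\left[\sigma^2\Big(\frac{2\delta}{\ell}\Big)^{1/3}+s^2\Big(\frac{\ell}{2\delta}\Big)^{1/3}\right],\\
\mathcal L_{\rm SAEF}&=(1+o(1))\,\frac{\eta}{K}\left[\sigma^2\,\frac{\delta\log(1/\delta)}{\pi\ell}+s^2\,\frac{c_*\ell}{2\delta}\right].
\end{aligned}
$$
The $o(1)$ terms are uniform in $\sigma$, $s$ and $K$. The constant $c_*\approx0.096$ is defined in (9).

Full-precision SGD has $\mathcal L_{\rm SGD}=\frac\eta K\cdot\frac{\sigma^2+s^2}{2(2-\ell)}$.

**Which method has the smallest loss?** Suppose $s\ll\sigma$. SAEF beats full precision when $(s/\sigma)^2\ll\delta\ll1$. EF does so when $(s/\sigma)^6\ll\delta\ll1$. For small $\delta$, stepping ahead is better than EF when $\delta\gg(s/\sigma)^{3/2}$, and worse when $\delta\ll(s/\sigma)^{3/2}$.

The smaller stationary loss lets SAEF keep a large learning rate, which saves iterations.

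**Corollary 2.** Suppose the eigenvalues of $H$ lie in $[\mu,L]$. Let $\kappa=L/\mu$, $\operatorname{Cov}\zeta=\sigma^2H$, $\phi(b_0)\le\Delta$, and $\epsilon\le\min\{\Delta/4,\ \sigma^2/(4K)\}$.

(a) Choose $\delta\le\delta_0$ with $\delta\log(1/\delta)=cK\epsilon/(r\sigma^2)$, and suppose $s^2\le\sigma^2\min\{\mu,L\delta^2\}$. Then SAEF with $\eta=1/L$ and a warm start has $\lim_d\mathbb EF(x_T)\le\epsilon$ for all
$$T\ge C\Big(\kappa+\frac1\delta\Big)\log\frac\Delta\epsilon .$$

(b) Take $H=\operatorname{diag}(L,\mu)$, and put $b_0$ on the second axis with $\phi(b_0)=\Delta$. For every constant learning rate, full-precision SGD has $\mathbb EF(x_T)\le\epsilon$ only if
$$T\ge\frac{\kappa\sigma^2}{16K\epsilon}.$$

On the instance in (b), with $\epsilon=\sigma^2/(K\kappa)$, SAEF needs $\tilde O(\kappa)$ iterations and full-precision SGD needs $\Omega(\kappa^2)$. SAEF achieves this while sending a fraction $\tilde\Theta(1/\kappa)$ of the coordinates. Please see Appendix E for the proofs.

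## 5 Related Works

Karimireddy et al. (2019) and Stich and Karimireddy (2020) analyze EF as a delayed method. Sahu et al. (2021) study fixed thresholds through the total compression error. Redie, Arablouei, and Werner (2026) analyze partial step-ahead for contractive compressors. These works use norm bounds on the error and do not identify its dynamics.

The closest idea in this literature is due to Xu and Huang (2022). They observe that stepping ahead with one worker and the linear map $\mathcal C(v)=\delta v$ gives exponential iterate averaging. We show that the nonlinear Top-K rule produces an average with different weights, and we quantify the gain. The link between geometric staleness and momentum is due to Mitliagkas et al. (2016).

The scalar chain (1) is familiar in economics as the menu-cost model, and Rand-K corresponds to Calvo pricing. Several facts about its linear response are known there:

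- the first weight $w_0$ (Caballero and Engel 2007);
- the two-term decomposition behind our (5) (Auclert et al. 2024);
- the factor six (Alvarez, Le Bihan, and Lippi 2016);
- the continuous-time eigenfunction expansion (Alvarez and Lippi 2022).

A square-root frequency response also occurs for noisy integrate-and-fire neurons (Fourcaud and Brunel 2002). We derive what we need of these facts below. Our contributions are the closed-loop limit for the actual algorithms, the uniform discrete-time estimates in Theorem 2, and the optimization results.

High-dimensional limits of uncompressed SGD were developed by Ben Arous, Gheissari, and Jagannath (2022), among others. Our proof of Theorem 1 uses a change of measure in the style of Le Cam's third lemma.

## 6 Conclusion

When every coordinate is dominated by noise, the gradient mismatch of Top-K is a half-order momentum. This accounts for stability at the full learning rate, for a polynomial advantage over Rand-K, and for a speedup of SAEF over constant-step SGD.

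The results have limits. They are asymptotic in $d$ or $K$, with no rate, and they assume isotropic Gaussian ambient noise. The finite-time bounds use equilibrated buffers. Momentum, server-side compression and error averaging are not covered. The sharp exponent of $1/\delta$ multiplying $L\Delta/T$ in Theorem 3 lies between $1/3$ and $2/5$ and remains open. Finally, Corollary 2 does not compare against SGD with explicit averaging or a decaying learning rate.

---

## A The Scalar Chain

**Proof of Lemma 1.** Call $t$ a *reset* if $X_t\ne0$. After a reset the chain restarts from zero, so its future is symmetric in law given the past. Hence
$$\mathbb E[X_tX_{t'}]=\mathbb E[X_tY_{t'}]=0\qquad(t'>t). \tag{3}$$
Taking second moments in $X_t+Y_{t+1}=Y_t+Z_t$ gives the formula for $\mathbb EX_t^2$.

For Top-K and $x\ge0$,
$$\mathbb P(|Y_{t+1}|>x)=\big(\mathbb P(|Y_t+Z_t|>x)-\delta\big)_+ .$$
The probability $\mathbb P(|y+Z|>x)$ is nondecreasing in $|y|$. By induction from $Y_0=0$, the variables $|Y_t|$ increase stochastically, and $\theta_t$ is nondecreasing.

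Also $\mathbb EY_{t+1}^2\le(1-\delta)(\mathbb EY_t^2+1)$. Thus $\delta\theta_t^2\le\mathbb EV_t^2\le1/\delta$. It follows that $\theta_t\uparrow\theta<\infty$ and that $Y_t$ converges in law.

Since $V_t$ has a density, we can pass to the limit in (1). The limiting law is stationary, and the joint law of each finite time window converges. Covariances converge too, because $|Y_t|\le\theta$.

Only paths without a reset at times $t-j+1,\dots,t$ contribute to $R_{t,j}$. Therefore $|R_{t,j}|\le\theta\,\mathbb P(|Z|\le\theta)^j$. Finally,
$$w_{t,j}=R_{t-1,j-1}-R_{t,j},\qquad R_{t,-1}:=1, \tag{4}$$
which gives the bound on $w_{t,j}$. ∎

## B The High-Dimensional Limit

**Proof of Theorem 1.** Let $N_d$ be the array of all vectors
$$U^\top g_t^{(k)}/s,\qquad U^\top\mathcal C(v_t^{(k)})/(\eta s),\qquad U^\top e_t^{(k)}/(\eta s)$$
produced in the first $T$ rounds, including the initial errors. Let $N$ be the corresponding array of $(\mathbf Z,\mathbf X,\mathbf Y)$.

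Write $P$ for the true law of the run. Write $P_0$ for the law in which $g_t^{(k)}=s\xi_t^{(k)}$, with the samples $\zeta$ still drawn independently.

*Step 1: Under $P_0$, $N_d$ converges in law to $N$.* The workers are independent under $P_0$, so consider one of them and take $\eta=s=1$. On each coordinate, run the chain (1) with the same noise and initial value as the algorithm. For Rand-K, with the same coins, the two runs coincide.

For Top-K, suppose the two runs agree on all but $o_P(d)$ coordinates before round $t$. The empirical law of $|v_{t,i}|$ then converges to the law of $|V_t|$. Its distribution function is continuous and strictly increasing. The Top-K cutoff therefore converges to $\theta_t$, and round $t$ creates only $o_P(d)$ further disagreements.

By induction and exchangeability, the probability of a disagreement in coordinate 1 tends to zero. In both runs, every entry in coordinate $i$ is bounded by
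$$B_i=|Y_{0,i}|+\sum_t|\xi_{t,i}|.$$
So the vector $D_i$ of differences in coordinate $i$ satisfies $\mathbb E\|D_i\|^2=\mathbb E\|D_1\|^2\to0$.

Negating the noise and initial value of one coordinate negates that coordinate in both runs. It leaves the other coordinates unchanged. Cross terms therefore vanish, and
$$\mathbb E\Big\|\sum_iu_i\otimes D_i\Big\|^2=r\,\mathbb E\|D_1\|^2\to0 .$$
The scalar chains are i.i.d., $\sum_iu_iu_i^\top=I_r$, and $\max_i\|u_i\|\to0$. The Lindeberg central limit theorem proves the claim.

The same sign symmetry bounds the moment generating function of any entry of $N_d$ at $\gamma$ by $\prod_i\mathbb E\cosh(\gamma\|u_i\|B_i)$. The $B_i$ are independent and sub-Gaussian. Thus $N_d$ is sub-Gaussian under $P_0$, uniformly in $d$.

*Step 2: Change of measure.* Let $h_t^{(k)}=G_k(U^\top x_t-\alpha U^\top e_t^{(k)};\zeta_t^{(k)})$. Under $P$, given the past and the current samples $\zeta$, the gradient $g_t^{(k)}$ has law $\mathcal N(Uh_t^{(k)},s^2I_d)$. Hence
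$$\frac{dP}{dP_0}=\exp\sum_{t,k}\left(\frac{\langle h_t^{(k)},U^\top g_t^{(k)}\rangle}{s^2}-\frac{\|h_t^{(k)}\|^2}{2s^2}\right)=:\Lambda(N_d,\zeta).$$
The vector $U^\top x_t$ equals $b_0$ minus a sum of averaged projected messages. So $\Lambda$ does not depend on $d$ and is continuous in its first argument.

In the Gaussian array, $\mathbf Z_t$ is uncorrelated with all variables from earlier rounds, and hence independent of them. Integrating round by round gives $\mathbb E\Lambda(N,\zeta)=1$.

The nonnegative variables $\Lambda(N_d,\zeta)$ converge in law under $P_0$, and their means converge to the mean of the limit. They are therefore uniformly integrable. Consequently, under $P$, the pair $(N_d,\zeta)$ converges to the law of $(N,\zeta)$ tilted by $\Lambda$.

To identify this law, use Gaussian regression at each worker:
$$\mathbf Y_{t+1}=\sum_{j\le t}R_{t,j}\mathbf Z_{t-j}+n_{t+1},\qquad \mathbf X_t=\sum_{j\le t}w_{t,j}\mathbf Z_{t-j}+n'_t .$$
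The variables $(n,n',\mathbf Y_0,\zeta)$ are independent of the whole process $\mathbf Z$. Conditionally on them, $h_t$ is a function of $\mathbf Z_{<t}$.

Under the tilted law these variables keep their distribution. The vectors $\mathbf Z_t-h_t/s$ are independent standard Gaussians, independent of those variables. Substituting this shift into the two regressions gives (2).

*Step 3: Moments.* Let $N_{d,t}$ be the part of the array known after round $t$. Put $J_t=\sum_{t'\le t,\,k}\|h_{t'}^{(k)}\|^2$. The square of the likelihood ratio through round $t$ is $e^{J_t/s^2}$ times the likelihood ratio for shifts $2h$. By Cauchy–Schwarz, for $\gamma>0$,
$$P(\|N_{d,t}\|>u)\le P(J_t>\gamma u^2)+e^{\gamma u^2/(2s^2)}P_0(\|N_{d,t}\|>u)^{1/2}.$$
For small $\gamma$, the last term has Gaussian decay uniformly in $d$.

Uniform integrability of $J_t$ thus implies that of $\|N_{d,t}\|^2$. By the growth condition on $G_k$, this implies uniform integrability of $J_{t+1}$. The induction starts because $U^\top e_0^{(k)}$ is uniformly sub-Gaussian. ∎

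## C The Staleness Filter

**Proof of Theorem 2.** We work with the stationary chain.

*Step 1: An exact formula.* Let $S_j$ be a standard Gaussian random walk started at $x\in\mathbb R$. Let $\tau=\min\{j\ge1:|S_j|>\theta\}$, and put
$$m_j(x)=\mathbb E_x[S_j;\ \tau>j].$$
With $\varphi$ the standard normal density and $I=[-\theta,\theta]$, we have $m_0(x)=x$ and $m_{j+1}=\varphi*(\mathbf 1_Im_j)$. Every $m_j$ is smooth and odd.

Let $p=\pi*\varphi$ be the density of $V$. The law $\pi$ has an atom of mass $\delta$ at zero and density $p$ on $I$.

By symmetry after a reset, $R_j=\mathbb E[Z\,(\mathbf 1_Im_j)(Y+Z)]$. Differentiating the Gaussian kernel in either variable gives
$$R_j=\mathbb E\,m_{j+1}'(Y)=-\int_Ip'\,m_j .$$
It follows that, for all $j\ge0$,
$$R_{j-1}=\delta m_j'(0)+\int_Ip\,m_j',\qquad R_j=\int_Ip\,m_j'-2p(\theta)m_j(\theta).$$
By (4),
$$w_j=\delta\,m_j'(0)+2p(\theta)\,m_j(\theta). \tag{5}$$

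On odd functions, the recursion for $m_j$ has kernel $\varphi(y-x)-\varphi(y+x)$. This kernel is nonnegative for $x,y\ge0$. Moreover, for $x\ge0$,
$$m_0(x)-m_1(x)=\int_\theta^\infty\big(\varphi(y-x)-\varphi(y+x)\big)\,y\,dy\ge0 .$$
Hence $0\le m_{j+1}\le m_j$ on $[0,\infty)$. Since these functions vanish at zero, also $0\le m_{j+1}'(0)\le m_j'(0)\le1$.

By (5), the $w_j$ are nonnegative and nonincreasing. By (4), they sum to one, and $R_j=\sum_{i>j}w_i$.

Put $\Gamma_j=\mathbb E[Y_0Y_j]=\mathbb E[Ym_j(Y)]$. From $Z_t=Y_{t+1}-Y_t+X_t$ and (3), we get
$$R_j=\Gamma_j-\Gamma_{j+1},\qquad \sum_jjw_j=\sum_jR_j=\Gamma_0 .$$

*Step 2: Lags of order $1/\delta$.* On a reset, $\theta<|X|\le\theta+|Z|$. A reset has probability $\delta$, and $\mathbb EX^2=1$. Thus $\delta\theta^2\to1$.

For a smooth compactly supported $f$, stationarity gives
$$\mathbb Ef(V/\theta)-\mathbb Ef(Y/\theta)=\mathbb E\big[f(V/\theta)-f(0);\ |V|>\theta\big].$$
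The left side is $\frac1{2\theta^2}\mathbb Ef''(Y/\theta)+O(\theta^{-3})$. The right side is $\frac\delta2(f(1)+f(-1)-2f(0))+o(\delta)$, because $\mathbb E[|Z|;\text{reset}]=O(\delta^{3/4})$ by Hölder's inequality.

Since $f(1)+f(-1)-2f(0)=\int_{-1}^1(1-|x|)f''(x)\,dx$, the variable $Y/\theta$ converges to the density $1-|x|$ on $[-1,1]$. This density has variance $1/6$, which proves (a).

Let $t>0$ and $x_\delta\to x\in(-1,1)$. Donsker's theorem and the Dirichlet heat expansion give
$$\theta^{-1}m_{\lfloor t/\delta\rfloor}(\theta x_\delta)\to\sum_{n\ge1}\frac{2(-1)^{n+1}}{n\pi}\sin(n\pi x)\,e^{-n^2\pi^2t/2}.$$
The left side is bounded by one. Integrating against $x(1-|x|)$ yields
$$\delta\,\Gamma_{\lfloor t/\delta\rfloor}\to\Phi(t):=\sum_{n\text{ odd}}\frac{16}{n^4\pi^4}e^{-n^2\pi^2t/2}.$$
Both $R_j$ and $w_j$ are monotone, so the difference quotients converge as well. For $t>0$,
$$R_{\lfloor t/\delta\rfloor}\to-\Phi'(t),\qquad \delta^{-1}w_{\lfloor t/\delta\rfloor}\to\Phi''(t)=4\sum_{n\text{ odd}}e^{-n^2\pi^2t/2}. \tag{6}$$
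A Riemann sum shows that $\Phi''(t)\sim\sqrt{2/(\pi t)}$ as $t\to0$.

*Step 3: Short lags.* We claim that for every $j$,
$$\theta\beta_j-\tfrac32\le m_j(\theta)\le\theta\beta_j. \tag{7}$$
Write $S_i=\theta+S_i'$, and let $A_j$ be the event that $S_1',\dots,S_j'\le0$. Sparre Andersen's theorem states that $\mathbb P(A_j)=\beta_j$ for i.i.d. symmetric increments with a continuous law (Feller 1971, Chapter XII). This gives the upper bound.

The first positive value of $S'$ has mean at most one, since $\mathbb E[Z-a\mid Z>a]\le1$ for $a\ge0$. Optional stopping at this first crossing, capped at time $j$, gives $\mathbb E[-S_j';A_j]\le1$. Stopping also on crossing $-2\theta$ gives
$$\mathbb P\big(A_j,\ \min_{i\le j}S_i'<-2\theta\big)\le\frac1{2\theta}.$$
These two inequalities prove the lower bound in (7).

Put $a_\delta=2p(\theta)/\delta$. At $j=\lfloor t/\delta\rfloor$ we have $\theta\beta_j\to(\pi t)^{-1/2}$. For small $t$, equations (5) to (7) imply
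$$\big((\pi t)^{-1/2}-\tfrac32\big)\limsup a_\delta\le\Phi''(t)\le(\pi t)^{-1/2}\liminf a_\delta+1 .$$
Letting $t\to0$ gives $a_\delta\to\sqrt2$. Now (5) and (7) prove (b).

*Step 4: The transfer function.* Put $v=(1-z)/\delta$, so that $\operatorname{Re}v\ge0$. It suffices to consider sequences with $\delta\to0$ along which $v$ converges or $|v|\to\infty$.

Suppose $v\to v_0$. By (6), the probability measure with mass $w_j$ at $\delta j$ converges weakly to $\Phi''(t)\,dt$. Since $|z|\le1$,
$$W(z)\to\int_0^\infty e^{-v_0t}\Phi''(t)\,dt=\sum_{n\text{ odd}}\frac{8}{2v_0+n^2\pi^2}=\Psi(v_0).$$
This limit has positive real part, so the ratio $W(z)/\Psi(v)$ tends to one.

Suppose $|v|\to\infty$. Then $\Psi(v)\sim\sqrt{2\delta}\sum_j\beta_jz^j$, which has modulus $\sqrt{2/|v|}$. Fix $B\ge2$, and split this series and $W(z)$ at $J=\lceil B/|1-z|\rceil$.

By (b), the initial sums differ by $o(\sqrt{\delta J})+O(\delta J)=o(|v|^{-1/2})$. By monotonicity and summation by parts, the two tails have total modulus at most
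$$\frac{2(w_J+\sqrt{2\delta}\,\beta_J)}{|1-z|}=O\big(B^{-1/2}+|v|^{-1/2}\big)\,|v|^{-1/2}.$$
Letting $\delta\to0$ and then $B\to\infty$ proves (c). ∎

**Lemma 2.** There is $\chi<\pi/2$ such that, for small $\delta$ and all $|z|\le1$,
$$\operatorname{Re}\frac1{W(z)}\ge1-o(1),\qquad|\arg W(z)|\le\chi,\qquad|W(z)|\asymp\min\Big\{1,\sqrt{\tfrac{\delta}{|1-z|}}\Big\}.$$
Moreover, $\sum_jw_j^2=O(\delta\log(1/\delta))$ and $R_j\le Ce^{-c\delta j}$.

**Proof.** The series for $\Psi(v)$ is a convex combination of the numbers $(1+2v/(n^2\pi^2))^{-1}$. For $\operatorname{Re}v\ge0$, these lie in the disk with diameter $[0,1]$. Hence $\operatorname{Re}(1/\Psi)\ge1$.

Also $\operatorname{Re}\Psi>0$, and $\Psi(v)\sim\sqrt{2/v}$ at infinity. By compactness, $|\arg\Psi|$ stays away from $\pi/2$ and $|\Psi|\asymp\min\{1,|v|^{-1/2}\}$. Theorem 2(c) transfers these three facts to $W$. Parseval's identity gives the bound on $\sum_jw_j^2$.

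In each block of $n=\lceil\theta^2\rceil$ steps, the walk leaves $I$ with probability at least $\mathbb P(|Z|>2)$. Thus $\Gamma_j\le C\theta^2e^{-c\delta j}$. The last claim follows from $nR_{j+n}\le\Gamma_j$. ∎

## D Convergence of EF-SGD

From now on, an integral without limits is an average over $z=e^{-i\omega}$, $\omega\in[-\pi,\pi]$. A hat denotes the generating function of a sequence.

**Proof of Theorem 3.** By Theorem 1, we may work with (2). Put
$$f_t=\nabla\phi(b_t),\qquad\varepsilon_t=\bar h_t-f_t,\qquad\bar\sigma^2=\sigma^2/K,\qquad\nu^2=rs^2/K .$$
Set $f_t$ and $\varepsilon_t$ to zero outside $0\le t<T$. The $\varepsilon_t$ are martingale differences, so $\mathbb E\|\hat\varepsilon(z)\|^2\le T\bar\sigma^2$ on the unit circle.

With $q=w*(f+\varepsilon)$, the update is
$$b_{t+1}=b_t-(q_t+s\bar{\mathbf X}_t)/L,$$
and $\bar{\mathbf X}_t$ is independent of $(f_t,q_t)$. Define $\Delta_T=\mathbb E\phi(b_T)-\inf\phi$ and
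$$Q=\int\operatorname{Re}W\;\mathbb E\|\hat f\|^2,\qquad J=\mathbb E\sum_t\langle f_t,(w*\varepsilon)_t\rangle,\qquad E=\sum_{t<T}\mathbb E\|q_t\|^2 .$$
Summing the smoothness inequality and using Parseval's identity gives
$$L\Delta_T+Q\le L\Delta+|J|+\tfrac12(E+T\nu^2).$$

For small $\delta$, Lemma 2 gives $|W|^2\le\frac65\operatorname{Re}W$. Therefore
$$E\le\tfrac54\int|W|^2\,\mathbb E\|\hat f\|^2+5T\bar\sigma^2\int|W|^2\le\tfrac32Q+5T\bar\sigma^2\int|W|^2 .$$
Combining the last two displays,
$$L\Delta_T+Q+E\lesssim L\Delta+T\nu^2+|J|+T\bar\sigma^2\int|W|^2. \tag{8}$$

Smoothness also gives $\mathbb E\|f_{t+1}-f_t\|^2\le\mathbb E\|q_t\|^2+\nu^2$ for $t<T-1$. The two boundary terms satisfy
$$\|f_0\|^2\le2L\Delta,\qquad\mathbb E\|f_{T-1}\|^2\le4L\Delta_T+2(E+\nu^2).$$
Hence
$$\int|1-z|^2\,\mathbb E\|\hat f\|^2\lesssim L\Delta+L\Delta_T+E+T\nu^2 .$$

Now let
$$\varrho=|W|+|1-z|^2,\qquad M=\int\varrho\,\mathbb E\|\hat f\|^2,\qquad I_\delta=\int\frac{|W|^2}{\varrho}.$$
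Lemma 2 gives $|W|\lesssim\operatorname{Re}W$. Since $\varrho\le5$, we have $\int|W|^2\le5I_\delta$. Cauchy–Schwarz gives $|J|\le\sqrt{M\,T\bar\sigma^2I_\delta}$. Thus (8) and the last estimate imply
$$M\lesssim L\Delta+T\nu^2+T\bar\sigma^2I_\delta .$$

Splitting the circle at $|\omega|=\delta^{1/5}$, Lemma 2 yields $\min\varrho\gtrsim\delta^{2/5}$ and
$$I_\delta\lesssim\int_0^{\delta^{1/5}}\sqrt{\delta/\omega}\,d\omega+\int_{\delta^{1/5}}^\pi\frac{\delta}{\omega^3}\,d\omega\lesssim\delta^{3/5}.$$
Finally, $\sum_{t<T}\mathbb E\|f_t\|^2\le M/\min\varrho$. No constant in this proof depends on $r$. ∎

**Proof of Corollary 1.** Fix $d$, and let $N_K$ be the array of averages over workers of
$$g_t^{(k)}/s\qquad\text{and}\qquad\mathcal C(v_t^{(k)})/(\eta s).$$
Under the pure-noise law, $N_K$ is $K^{-1/2}$ times a sum of $K$ i.i.d. centered sub-Gaussian arrays. It converges to a Gaussian array.

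By sign and permutation symmetry, the $d$ coordinates of this limit are independent. Each has the covariance of the noise and messages in coordinate 1 of a single $d$-dimensional pure-noise run.

The likelihood ratio is
$$\exp\sum_t\left(\frac{\langle\nabla F(x_t),\bar g_t\rangle}{s^2}-\frac{\|\nabla F(x_t)\|^2}{2s^2}\right).$$
Steps 2 and 3 of Appendix B apply to it. As $K\to\infty$, the iterates converge, with second moments, to
$$x_{t+1}=x_t-\eta\sum_{j\le t}w^{(d)}_{t,j}\nabla F(x_{t-j})-\eta s\,\mathbf X_t^{(d)},$$
where the weights and the noise are given by that covariance.

By Step 1 of Appendix B, this covariance converges to that of $(Z,X)$ as $d\to\infty$. Thus there are numbers $\gamma_d\to0$, depending only on $\delta$ and $T$, and a coupling such that
$$|w^{(d)}_{t,j}-w_j|\le\gamma_d,\qquad\mathbb E\|\mathbf X_t^{(d)}-\mathbf X_t\|^2\le d\gamma_d^2 .$$

Let $x_t'$ solve the same recursion with $w$ and $\mathbf X$. Smoothness and induction on $t$ give
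$$L^2\,\mathbb E\|x_t-x_t'\|^2\le C_T\gamma_d^2(L\Delta+ds^2),$$
where $C_T$ depends only on $T$. Choose $d_0$ so that $C_T\gamma_d^2\le1/T$ for $d\ge d_0$. Then apply the proof of Theorem 3 to $x'$, with $\nu^2=ds^2$ and $\sigma=0$. ∎

## E Quadratic Objectives

**Proof of Theorem 4 for EF.** In this proof, constants may depend on $\ell$. The limit recursion is
$$b_{t+1}=b_t-\ell\sum_jw_{t,j}b_{t-j}-\eta\sum_jw_{t,j}\bar\zeta_{t-j}-\eta s\bar{\mathbf X}_t .$$
Let $D(z)=1-z+\ell zW(z)$. We have $D(1)=\ell$. For the other points of the closed unit disk,
$$\operatorname{Re}\frac{D(z)}{(1-z)W(z)}=\operatorname{Re}\frac1{W(z)}+\ell\operatorname{Re}\frac z{1-z}\ge1-o(1)-\frac\ell2>0 .$$
Since $w_j$ decays geometrically, $1/D$ is analytic on a larger disk. Its coefficients are therefore summable. For a warm start, this gives
$$\mathcal L_{\rm EF}=\frac{\eta\ell}{2K}\left[\sigma^2\int\frac{|W|^2}{|D|^2}+s^2\int\frac1{|D|^2}\right].$$

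For a cold start, Lemma 1 gives $\gamma_t:=\sum_{j\le t}|w_{t,j}-w_j|\to0$. Replacing $w_{t,j}$ by $w_j$ in the recursion adds a forcing term of $L^2$ norm
$$O(\gamma_t)\Big(1+\max_{j\le t}\|b_j\|_{L^2}\Big).$$
Convolve with the coefficients of $1/D$. For large $t$, the resulting multiple of the running maximum is below one half, so $\|b_t\|_{L^2}$ is bounded. The added forcing then tends to zero. Since $\mathbb EX_t^2\to1$, the limiting loss is the same.

On the unit circle, $|D|\gtrsim|1-z|+|W|$. For $|\omega|$ below a small constant, this holds because $|\arg(1-z)|\le\pi/2$ and $|\arg(zW)|\le\chi+|\omega|$. For the remaining $\omega$, it holds because $W\to0$ uniformly.

Put $A=\ell\sqrt{2\delta}$ and $\omega=A^{2/3}u$. For fixed $u>0$, Theorem 2(c) gives
$$|W|^2\sim\frac{2\delta}{\omega},\qquad|D|^2\sim\frac{A^2}{\omega}\big(u^3-\sqrt2\,u^{3/2}+1\big).$$
The rescaled integrands are dominated by multiples of $\min\{1,u^{-3}\}$ and $\min\{1,u^{-2}\}$, respectively. Substituting $y=u^{3/2}$ and evaluating the standard Mellin integral gives
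$$\frac1\pi\int_0^\infty\frac{du}{u^3-\sqrt2u^{3/2}+1}=\frac1\pi\int_0^\infty\frac{u\,du}{u^3-\sqrt2u^{3/2}+1}=\frac4{3\sqrt3}.$$
Consequently,
$$\int\frac{|W|^2}{|D|^2}\sim\frac4{3\sqrt3}\,2\delta A^{-4/3},\qquad\int\frac1{|D|^2}\sim\frac4{3\sqrt3}\,A^{-2/3}.$$
This proves the formula for EF. ∎

**Proof of Theorem 4 for SAEF.** Let $\tilde b_t=b_t-\bar a_t$. Linearity gives $\bar h_t=\lambda\tilde b_t+\bar\zeta_t$. By (2) and (4),
$$\tilde b_{t+1}=(1-\ell)\tilde b_t-\eta(\bar\zeta_t+s\bar{\mathbf Z}_t).$$
Thus $\tilde b$ follows uncompressed SGD. The regression in Appendix B gives
$$b_{t+1}=\tilde b_{t+1}-\sum_{j=0}^tR_{t,j}(\tilde b_{t+1-j}-\tilde b_{t-j})+\eta s\bar n_{t+1},$$
where $\bar n$ is independent of $(\mathbf Z,\zeta)$ and
$$K\operatorname{Var}\bar n_{t+1}=\mathbb EY_{t+1}^2-\sum_{j\le t}R_{t,j}^2 .$$

The effect of the initial condition on $\tilde b_t$ vanishes geometrically. Using Lemma 1, dominated convergence and summation by parts, we get
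$$\mathcal L_{\rm SAEF}=\frac{\eta\ell}{2K}\left[(\sigma^2+s^2)\int\frac{|W|^2}{|1-(1-\ell)z|^2}+s^2\Big(\Gamma_0-\sum_jR_j^2\Big)\right].$$
By Theorem 2(c), the integral is asymptotic to $2\delta\log(1/\delta)/(\pi\ell^2)$.

By (6) and the exponential bound in Lemma 2,
$$\delta\Big(\Gamma_0-\sum_jR_j^2\Big)\to c_*:=\frac16-\int_0^\infty\Phi'(t)^2\,dt=\frac16-\frac{128}{\pi^6}\sum_{m,n\text{ odd}}\frac1{m^2n^2(m^2+n^2)}. \tag{9}$$
This constant is positive, because $0<-\Phi'(t)<1$ for $t>0$ and $\int_0^\infty(-\Phi')=1/6$. The term $s^2\delta\log(1/\delta)$ is of lower order than $s^2/\delta$. ∎

**Proof of Proposition 1.** For the respective filter, the generating function of $\mathbb Eb_t$ is $b_0/D(z)$. For Top-K, Parseval's identity and the estimate above give
$$S=2L\Delta\int|D|^{-2}=\Theta(L\Delta\,\delta^{-1/3}).$$

For Rand-K, put $q=1-\delta$ and $a=\eta L\delta$. Then
$$\frac1{D(z)}=\frac{1-qz}{1-(1+q-a)z+qz^2}.$$
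If $a\ge2+2q$, there is a pole in the closed unit disk, and $S=\infty$ for $\Delta>0$. Otherwise, summing the squared coefficients gives
$$S=2L\Delta\,\frac{(1+q)(1-q)^2+2qa}{(1-q)\,a\,(2+2q-a)}\ge\frac{2L\Delta\,q}{1-q^2}\ge\frac{(1-\delta)L\Delta}{\delta}.\qquad∎$$

**Proof of Corollary 2.** For (a), the identity in the SAEF proof becomes, with a warm start,
$$b_T=\sum_{j\ge0}w_j\,\tilde b_{\max\{T-j,0\}}+\eta s\bar n_T,\qquad\tilde b_0=b_0-\eta s\bar{\mathbf Y}_0 .$$
Consider an eigendirection with eigenvalue $\lambda\in[\mu,L]$. There are three contributions.

- The coefficient of $b_0$ is at most $e^{-T/(2\kappa)}+R_{\lfloor T/2\rfloor}$.
- On the unit circle, $|1-(1-\eta\lambda)z|\ge\eta\lambda$. The gradient noise therefore contributes a loss of at most $(\sigma^2+s^2/\lambda)\sum_jw_j^2/(2K)$.
- The terms $\bar{\mathbf Y}_0$ and $\bar n_T$ contribute a loss of $O(s^2\Gamma_0/(LK))$.

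Summing over directions and using Lemma 2,
$$\mathbb E\phi(b_T)\lesssim\Delta\big(e^{-T/\kappa}+e^{-c\delta T}\big)+\frac rK\Big[\Big(\sigma^2+\frac{s^2}{\mu}\Big)\delta\log\frac1\delta+\frac{s^2}{L\delta}\Big].$$
The stated choices of $\delta$, $s$ and $T$ make this at most $\epsilon$.

For (b), suppose that $\mathbb EF(x_T)\le\epsilon$. If $\eta L\ge1$, the last gradient alone adds a loss of at least $\sigma^2/(2K)>\epsilon$ in the first coordinate. Hence $\eta L<1$.

The bias in the second coordinate gives $(1-\eta\mu)^{2T}\le1/4$, so $\eta\mu T\ge1/2$. The loss in the first coordinate is then at least
$$\frac{\eta^2L^2\sigma^2}{2K}\sum_{t<T}(1-\eta L)^{2t}\ge\frac{(1-e^{-1})\,\eta L\sigma^2}{4K}\ge\frac{\eta L\sigma^2}{8K}.$$
Therefore $\eta\le8K\epsilon/(L\sigma^2)$, and $T\ge1/(2\eta\mu)\ge\kappa\sigma^2/(16K\epsilon)$. ∎
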